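\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\PL}{\textsf{PL}}
\newcommand{\BP}{\textsf{BP}}
\newcommand{\IB}{\textsf{IB}}

\title{The Exact Minimax Risk of Inference from Partial Rankings\\ at a Finite Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
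\maketitle

\begin{abstract}
We consider estimating $n$ preference scores from rankings of $k$ items each, when an item is ranked only $d$ times on average. The rankings follow a Thurstone model with log-concave noise, such as the Plackett-Luce model. For random item assignment and all fixed $k$ and $d$, we determine the limit of the minimax mean squared error exactly. It is the largest error, over all centered priors, of belief propagation on a Poisson tree, and an empirical Bayes version of belief propagation attains it. We then find the order of this limit in $k$ and $d$, for noise with finite Fisher information and for noise with a sharp edge, and show that no non-adaptive assignment improves on it by more than a constant factor. For uniform or exponential noise the error per item is of order $d^{-2}+d^{-1}k^{-2/3}$. In that case rankings match the rate of the hidden utilities if and only if $k=\Omega(d^{3/2})$, and breaking them into disjoint pairs loses an unbounded factor.
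\end{abstract}

\section{Introduction}

In rank aggregation, many users each order a few items, and one wants to recover the scores behind their answers. Hajek, Oh and Xu \cite{HOX} raised three questions about this problem. How many item assignments does a target error require? How should the items be assigned? What is lost by breaking rankings into pairs? For the Plackett-Luce (\PL) model they answered all three up to a factor of order $\log n$. For general Thurstone models they proved a lower bound, using an oracle that reveals the hidden utilities.

Later work removed the logarithm in several settings, and found sharp constants for pairwise data when the number of comparisons per item diverges. Two gaps remain. First, in applications such as peer grading, each item is ranked a handful of times however many items there are. The error per item is then a constant, as it is for the estimator that ignores the data, so the first question can only be answered by computing that constant. Second, the oracle bound is expressed through the Fisher information of the noise. It says nothing when this is infinite, and it does not tell how long a ranking must be to stand in for the utilities. This paper addresses both gaps.

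\paragraph*{Notation.}
We write $[n]=\{1,\dots,n\}$, $\ones$ for the all-ones vector, and $W_1$ for the Wasserstein distance on the line. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. A \emph{prior} is a probability measure on $[-b,b]$. The set $\calP_b$ of priors with mean zero is compact in the weak topology.

\subsection{Problem setup}

The unknown vector $\theta^*$ lies in $\Theta_b=\{\theta\in[-b,b]^n:\sum_i\theta_i=0\}$, where $b>0$ is fixed. User $j\in[m]$ receives a set $S_j\subseteq[n]$ and returns a ranking $\sigma_j$ of it. We write $\sigma=(\sigma_1,\dots,\sigma_m)$.

\begin{definition}[Thurstone model]
Let $\mu$ be a density with CDF $F$. A user with set $S$ draws independent $Z_i\sim\mu$, $i\in S$, and lists $S$ in decreasing order of the utilities $U_i=\theta_i^*+Z_i$. Different users are independent.
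\end{definition}

Throughout, \emph{$\mu$ is log-concave and its support has length greater than $2b$}. The second condition gives every ranking positive probability. Gumbel noise gives the \PL{} model, and the Bradley-Terry model when $k=2$. Gaussian noise gives Thurstone's original model.

Let $d_i$ be the number of users who rank item $i$. Distances between items are measured in the comparison graph, where two items are adjacent if some user ranks both. The \emph{radius-$r$ neighborhood} of $i$ consists of the users who rank an item at distance less than $r$ from $i$, together with their items and $i$ itself.

Under \emph{random assignment}, the $S_j$ are independent uniform $k$-subsets of $[n]$, drawn after $\theta^*$ is fixed. We let $n\to\infty$ with $k\ge2$ fixed and $mk/n\to d$, and call $d$ the \emph{budget}. For any assignment scheme, the minimax risk is
\[
\mathcal R_n=\inf_{\widehat\theta}\sup_{\theta^*\in\Theta_b}\frac1n\E\|\widehat\theta-\theta^*\|_2^2 ,
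\]
where the expectation includes the randomness of the assignment.

\begin{definition}[Ranking tree]
Start from a root item $o$. Each item has an independent Poisson$(d)$ number of child users. Each user ranks its parent item and $k-1$ new child items. The scores are i.i.d.\ from a prior $\pi$. A user has generation $t$ if its parent is at distance $t$ from $o$.

Let $\nu_r^-$ be the law of $\theta_o$ given the tree and the rankings of generations less than $r$. Let $\nu_r^+$ be its law given, in addition, the scores at distance $r$. Put $\calE_r^\pm(\pi,d)=\E\Var(\nu_r^\pm)$.
\end{definition}

Both laws are computed by the belief propagation (\BP) recursion
\begin{equation}\label{eq:BP}
\nu^\pm_{r+1}(dx)\ \propto\ \pi(dx)\prod_{j}\eta^\pm_j(x),\qquad
\eta_j^\pm(x)=\int q(\sigma_j\mid x,y)\prod_{i}\nu^\pm_{r,i}(dy_i),
\end{equation}
started from $\nu_0^-=\pi$ and $\nu_0^+=\delta_{\theta_o}$. Here $q$ is the probability of a ranking given the scores, $j$ runs over the child users of the root, $i$ runs over the child items of $j$, and $\nu^\pm_{r,i}$ is computed in the subtree of $i$. As $r$ grows, $\calE_r^-$ decreases. On the other hand $\calE_r^+$ increases, because $\nu_r^+$ is also the posterior given all rankings and all scores at distance at least $r$. Clearly $\calE_r^+\le\calE_r^-$.

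We use the standard fact that, under random assignment, the radius-$r$ neighborhoods of two uniformly chosen items converge in total variation to those of the roots of two independent trees.

\paragraph*{Summary of main results.}
Theorem~\ref{thm:oracle} considers an oracle that reveals the scores of distant items, and bounds the advantage it gives for every assignment and every prior. Theorem~\ref{thm:BP} shows that $\calE_r^-$ and $\calE_r^+$ converge exponentially fast to a common limit $\calE(\pi,d)$. These lead to the main result, Theorem~\ref{thm:minimax}: under random assignment,
\[
\lim_{n\to\infty}\mathcal R_n=\max_{\pi\in\calP_b}\calE(\pi,d).
\]
Theorem~\ref{thm:rate} gives the order of this limit in $k$ and $d$, with a matching lower bound for all non-adaptive assignments. Corollary~\ref{cor:IB} gives the exact cost of breaking rankings into disjoint pairs.

\subsection{Related Work}

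Error bounds up to constant or logarithmic factors appear in \cite{NOS,HOX,Shah,SRU}, and rank breaking is studied further in \cite{KO}. Recent results for general comparison graphs include \cite{HLX,YM}. Lower bounds on the Bayes risk of the Bradley-Terry model are given in \cite{APT}. Cantwell and Moore \cite{CM} derived \BP{} for pairwise ranking models with a uniform prior, and conjectured that the cavity method counts linear extensions correctly on sparse random graphs.

Bounding an optimal error between two tree problems, with the boundary hidden or revealed, is a familiar method in community detection \cite{MNS} and crowdsourcing \cite{OOSY}. The difficulty is to show that the two agree. Our argument uses the FKG inequality in the form of \cite{KR} and a covariance bound of Newman \cite{Newman}. Positivity of covariances was used in a related way to exclude a spin glass phase in the random field Ising model \cite{KRZ,Chatterjee}. The passage from a known prior to a fixed parameter vector follows Robbins \cite{Robbins}.

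\section{Main results}

\subsection{Oracle lower bound}

Fix an assignment with sets of size $k$, and let the scores be i.i.d.\ from $\pi$. Let $A(i,r)$ be the set of items at distance at least $r$ from $i$. Define
\[
\mmse=\frac1n\sum_i\E\Var(\theta_i\mid\sigma),\qquad
\mmse_r=\frac1n\sum_i\E\Var(\theta_i\mid\sigma,\theta_{A(i,r)}).
\]

\begin{theorem}\label{thm:oracle}
There is $C=C(\mu,b,k)$ such that for every assignment, every prior and every $r\ge1$,
\[
\mmse_r\le\mmse\le\mmse_r+\frac Cr\Big(\frac1n\sum_id_i^2\Big)^{1/2}.
\]
\end{theorem}

The quantity $\mmse_r$ depends only on the radius-$r$ neighborhoods. Thus the Bayes risk of a sparse assignment is determined by its local structure, whatever its spectral gap.

\subsection{\BP{} upper bound}

\begin{theorem}\label{thm:BP}
Fix $\bar d>0$. There are $c,C>0$, depending only on $\mu,b,k,\bar d$, such that for every prior $\pi$, every $d\le\bar d$ and every $r$,
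\[
\E\,W_1(\nu_r^+,\nu_r^-)\le Ce^{-cr},\qquad 0\le\calE_r^-(\pi,d)-\calE_r^+(\pi,d)\le Ce^{-cr}.
\]
The common limit $\calE(\pi,d)$ is continuous in $\pi$ and Lipschitz in $d$. It equals the limit of the Bayes risk per item under random assignment.
\end{theorem}

The prior is arbitrary, so the posterior need not be log-concave. This generality is needed below, where the prior is chosen by an adversary.

\paragraph*{Comparison to previous work}
Yu and Polyanskiy \cite{YP} proved uniqueness of the nontrivial \BP{} fixed point at every signal strength for the symmetric two-community model. For four or more communities, revealing the boundary can help \cite{GP}. Theorem~\ref{thm:BP} shows that this does not happen in ranking, even with a continuum of score values.

\subsection{Exact minimax risk}

Let $P_\pi$ be the law of the radius-2 neighborhood of the root with its rankings, up to isomorphism. Let $\widehat P$ be the empirical law of these neighborhoods in the data, and choose $\widehat\pi\in\arg\min_{\pi\in\calP_b}\|\widehat P-P_\pi\|_1$. If the radius-$r$ neighborhood of $i$ is a tree, let $\widehat\theta^{(r)}_i$ be the mean of $\nu_r^-$ computed on it with prior $\widehat\pi$. Otherwise put $\widehat\theta^{(r)}_i=0$.

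\begin{theorem}\label{thm:minimax}
For every $k\ge2$ and $d>0$, the minimax risk under random assignment satisfies
\[
\lim_{n\to\infty}\mathcal R_n=R(k,d):=\max_{\pi\in\calP_b}\calE(\pi,d).
\]
Moreover, with the constants of Theorem~\ref{thm:BP},
\[
\limsup_{n\to\infty}\sup_{\theta^*\in\Theta_b}\frac1n\E\|\widehat\theta^{(r)}-\theta^*\|_2^2\le R(k,d)+Ce^{-cr}.
\]
\end{theorem}

The value $R(k,d)$ lies between $\sup_{\pi\in\calP_b}\calE_r^+$ and $\sup_{\pi\in\calP_b}\calE_r^-$. These involve only $r$ steps of \eqref{eq:BP} and differ by at most $Ce^{-cr}$.

\paragraph*{Comparison to previous work}
For the \PL{} model, the bounds on the error per item in \cite{HOX} are of order $1/d$ and $(\log n)/d$. Gao, Shen and Zhang \cite{GSZ} found the sharp local minimax constant for the Bradley-Terry model when the degree diverges with $n$. Theorem~\ref{thm:minimax} is exact at every finite budget, for every $k$ and every noise law considered here.

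\subsection{Order of the risk and optimal assignment}

Put $\psi=\mu'/\mu$ inside the support. We call $\mu$ \emph{regular} if it is absolutely continuous on $\mathbb R$ and $I(\mu)=\E\psi(Z)^2<\infty$.

\begin{definition}[Edge exponent]
Let the support of $\mu$ have left endpoint $0$, and let $\Delta(z)$ be the distance from $z$ to the complement of the support. The density has \emph{edge exponent} $\alpha\in[1,2)$ if $\mu(z)\asymp z^{\alpha-1}$ as $z\downarrow0$ and
\begin{equation}\label{eq:edge}
\PP[\Delta(Z)\le y]+y^2\,\E\big[\psi(Z)^2\ind{\Delta(Z)>y}\big]\le Cy^\alpha,\qquad 0<y\le1 .
\end{equation}
\end{definition}

Uniform, exponential and truncated Gaussian noise have exponent $1$, after a shift or reflection. Gamma and Weibull noise with shape $\alpha\in[1,2)$ have exponent $\alpha$.

Let $R^*(k,d)=\liminf_n\inf\mathcal R_n$. The infimum is over all assignment schemes, deterministic or random, that are chosen before any ranking is seen and satisfy $|S_j|\le k$ and $\sum_j|S_j|\le dn$. Clearly $R^*\le R$.

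\begin{theorem}\label{thm:rate}
For all $k\ge2$ and $d\ge1$, with constants depending only on $\mu$ and $b$,
\[
R^*(k,d)\asymp R(k,d)\asymp
\begin{cases}
d^{-1}&\text{if $\mu$ is regular},\\[2pt]
d^{-2/\alpha}+d^{-1}k^{-\gamma},\quad\gamma=\frac{2(2-\alpha)}{2+\alpha},&\text{if $\mu$ has edge exponent $\alpha$}.
\end{cases}
\]
\end{theorem}

The term $d^{-2/\alpha}$ is the classical rate for $d$ observed utilities \cite{IH}. Rankings attain it exactly when $k=\Omega(d^{(2+\alpha)/(2\alpha)})$.

The second term arises because a ranking locates a utility to within $s=k^{-2/(2+\alpha)}$. Heuristically, items whose noise falls within $s$ of the edge act as landmarks, and they are spaced $\ell=1/(ks^\alpha)$ apart. Counting ranks measures a distance $\ell$ with error $\sqrt{\ell/k}$. Setting this error equal to $s$ gives the exponent. The resulting resolution is finer than the $k^{-1/2}$ given by the position of an item alone.

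\paragraph*{Comparison to previous work}
The regular case agrees with \cite{HOX,Shah} and is included for contrast. Vojnovic and Yun \cite{VY} showed, for top-choice data, that larger comparison sets reduce the error of the maximum likelihood estimator substantially for some noise laws. Theorem~\ref{thm:rate} gives the minimax dependence on both $k$ and $d$ for full rankings of the sets.

Three limitations should be noted. The limit $n\to\infty$ is taken first. The exact constant is obtained for random assignment, while optimality among assignments is proved up to a constant factor. Finally, Theorem~\ref{thm:rate} does not cover every log-concave law; for example it omits the borderline exponent $\alpha=2$.

\subsection{Rank breaking}

For even $k$, the independence-preserving breaking (\IB) of \cite{HOX} splits each set at random into $k/2$ pairs and keeps only the order within each pair.

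\begin{corollary}\label{cor:IB}
Under random assignment followed by \IB, the minimax risk converges to $R(2,d)$. The ratio $R(2,d)/R(k,d)$ is bounded if $\mu$ is regular. It is of order $\min\{d^{2/\alpha-1},k^\gamma\}$ if $\mu$ has edge exponent $\alpha$ and $d\ge1$.
\end{corollary}

Thus the near-optimality of \IB{} proved in \cite{HOX} for the \PL{} model does not extend to all Thurstone models, whatever estimator is applied to the pairs.

\section{Proofs}

A function $f\ge0$ is \emph{log-supermodular} if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. We use two facts from \cite{KR}. Products and marginals of log-supermodular functions are log-supermodular. If a probability measure has a log-supermodular density with respect to a product measure, then bounded increasing functions have nonnegative covariance (the FKG inequality). Here and below, increasing means nondecreasing.

For a strictly positive log-supermodular density on a cube, there are two consequences.
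\begin{itemize}
\item[(F1)] The conditional mean of an increasing function, given some coordinates, is increasing in those coordinates. Indeed, raising them multiplies the conditional density by an increasing function.
\item[(F2)] If $f$ and $g$ have Lipschitz constants $f_i$ and $g_i$ in coordinate $i$, then
\[
|\Cov(f,g)|\le\sum_{i,i'}f_ig_{i'}\Cov(x_i,x_{i'}).
\]
This follows by applying FKG to $\sum f_ix_i\pm f$ and $\sum g_ix_i\pm g$, as in \cite{Newman}.
\end{itemize}

\begin{lemma}\label{lem:q}
For each ranking of $k$ items, its probability $q(x)$ is log-supermodular in $x\in[-b,b]^k$ and is at least $c_0=c_0(\mu,b,k)>0$. Its first difference quotients, and its mixed second difference quotients in two distinct coordinates, are bounded by a constant depending only on $\mu$.
\end{lemma}

\begin{proof}
After relabeling, $q(x)=\int\ind{u_1\ge\dots\ge u_k}\prod_i\mu(u_i-x_i)\,du$. The region of integration is closed under $\vee$ and $\wedge$, and $\mu(u-x)$ is log-supermodular in $(u,x)$ because $\mu$ is log-concave. Hence $q$ is log-supermodular. Unimodality gives $\int|\mu(u-x)-\mu(u-x')|\,du\le2\|\mu\|_\infty|x-x'|$, which bounds the difference quotients. The $k$ shifted supports share an open interval, so $q>0$, and $q\ge c_0$ by compactness.
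\end{proof}

In particular, FKG, (F1) and (F2) apply to the posterior under any product prior.

\subsection{Proof of Theorem~\ref{thm:oracle}}

The key point is that posterior covariances are nonnegative, while their sum is controlled by the prior. Let $M_{ii'}=\E\Cov(\theta_i,\theta_{i'}\mid\sigma)$.

\begin{lemma}\label{lem:M}
For every set $A$ of items, $0\le\E\Cov(\theta_i,\theta_{i'}\mid\sigma,\theta_A)\le M_{ii'}$. Moreover,
\begin{equation}\label{eq:M}
\frac1n\sum_{i,i'}M_{ii'}\le b^2,\qquad
\frac1n\sum_{i,i'}M_{ii'}d_{i'}\le b^2\Big(\frac1n\sum_id_i^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity is FKG. The difference between $M_{ii'}$ and the middle term is
\[
\E\Cov\big(\E[\theta_i\mid\sigma,\theta_A],\,\E[\theta_{i'}\mid\sigma,\theta_A]\ \big|\ \sigma\big),
\]
which is nonnegative by (F1) and FKG. The law of total covariance gives $0\preceq M\preceq\Cov(\theta)\preceq b^2I$, and \eqref{eq:M} follows.
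\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $i$ and $t\ge1$, and let $g=\E[\theta_i\mid\sigma,\theta_{A(i,t)}]$. It depends on $\theta$ only through the items $i'$ at distance exactly $t$ from $i$. By Lemma~\ref{lem:q}, the log likelihood is $Cd_{i'}$-Lipschitz in $\theta_{i'}$, and hence so is $g$. By (F2),
\[
\E\Var(\theta_i\mid\sigma)-\E\Var(\theta_i\mid\sigma,\theta_{A(i,t)})
=\E\Cov(\theta_i,g\mid\sigma)\le C\sum_{i':\,\mathrm{dist}(i,i')=t}M_{ii'}d_{i'} .
\]
The left side is nonnegative and decreasing in $t$. Sum over $1\le t\le r$, average over $i$, and use \eqref{eq:M}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BP}}

In this subsection constants depend on $\mu,b,k,\bar d$, but not on $\pi$. Put
\[
\calE=\lim_r\calE_r^+,\qquad \Gamma_r=\calE_r^--\calE_r^+,\qquad D_r=\E\,W_1(\nu_r^+,\nu_r^-).
\]
We show that a small gap $\Gamma_r$ contracts to zero, and that the gap cannot become large when $d$ is increased slightly.

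\begin{lemma}\label{lem:lip}
The Bayes risk under random assignment converges to $\calE(\pi,d)$. For $d\le d'\le\bar d$ and $r\ge1$,
\[
\calE(\pi,d)\le\calE_r^+(\pi,d)+C/r,\qquad 0\le\calE(\pi,d)-\calE(\pi,d')\le C(d'-d).
\]
\end{lemma}

\begin{proof}
Under random assignment, $\E\,\mmse_r\to\calE_r^+$ and $\E d_i^2\to d^2+d$. Theorem~\ref{thm:oracle} therefore gives the convergence and the first inequality.

Now add one user with a uniform set $S$ and ranking $\sigma'$. The posterior mean of $\theta_i$ changes by
\[
h_i=\frac{\Cov(\theta_i,q(\sigma'\mid\theta_S)\mid\sigma)}{\E[q(\sigma'\mid\theta_S)\mid\sigma]},
\]
where $\sigma'$ is held fixed on the right. We have $|h_i|\le2b$, and (F2) gives $|h_i|\le C\sum_{i'\in S}\Cov(\theta_i,\theta_{i'}\mid\sigma)$. So the total Bayes risk falls by $\sum_i\E h_i^2\le Cn^{-1}\E\sum_{i,i'}M_{ii'}\le C$. Adding $(d'-d)n/k$ users one at a time gives the second inequality.
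\end{proof}

\begin{lemma}\label{lem:DG}
$\Gamma_r\le2bD_r$ and $D_r\le C\Gamma_r^{1/4}$.
\end{lemma}

\begin{proof}
The gap $\Gamma_r$ is the mean squared difference between the means of $\nu_r^+$ and $\nu_r^-$. This gives the first bound.

For a 1-Lipschitz $f$, regard $g_f=\int f\,d\nu_r^+$ as a function of the scores at distance $r$. By (F1), both $g_{\rm id}+g_f$ and $g_{\rm id}-g_f$ are increasing. Given the tree and the rankings of generations less than $r$, FKG then yields $\Var(g_f)\le\Var(g_{\rm id})$. Hence $\E|\int f\,d(\nu_r^+-\nu_r^-)|\le\sqrt{\Gamma_r}$.

Convolve both laws with the uniform law on $[0,w]$. This changes $W_1$ by at most $w$. Each value of a smoothed CDF is the integral of a $(1/w)$-Lipschitz function, and $W_1$ is the $L^1$ distance between CDFs. Therefore $D_r\le w+(2b+w)\sqrt{\Gamma_r}/w$. Optimize over $w$.
\end{proof}

Let $J_t$ be the set of users of generation $t$, and let $p(j)$ be the parent item of user $j$. Write $\Cov_r^+$ for covariance under the conditioning that defines $\nu_r^+$. For $0\le t<r$, put
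\[
\chi_{r,t}=\E\sum_{j\in J_t}\Cov_r^+(\theta_o,\theta_{p(j)})\ge0 .
\]
Apply Lemma~\ref{lem:M} with $A=A(i,r)$ under random assignment, average over $i$, and let $n\to\infty$. Fatou's lemma gives
\begin{equation}\label{eq:chi}
\sum_{t<r}\chi_{r,t}\le b^2(d^2+d)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:contract}
For $0\le t<r$,
\[
D_r\le C_1\chi_{r,t}D_{r-t-1}+C_1\E[|J_t|^2]\,D_{r-t-1}^2 ,
\]
where $C_1$ does not depend on $r$ or $t$.
\end{lemma}

\begin{proof}
Condition on the shape of the tree down to the users in $J_t$. The law $\nu_r^\pm$ is the root marginal of a measure on the scores at distance at most $t$. Its density with respect to the prior is proportional to the likelihood of generations less than $t$, multiplied by $\prod_{j\in J_t}\eta_j^\pm(\theta_{p(j)})$. Here $\eta^\pm_j$ is formed as in \eqref{eq:BP} from the laws $\nu^\pm_{r-t-1,i}$ of the children $i$ of $j$.

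Let $\delta_j$ be the sum of $W_1(\nu^+_{r-t-1,i},\nu^-_{r-t-1,i})$ over these children, so that $\E\delta_j=(k-1)D_{r-t-1}$. By Lemma~\ref{lem:q}, the functions $\eta_j^\pm$ are $C$-Lipschitz with values in $[c_0,1]$. Their difference has supremum norm and Lipschitz constant at most $C\delta_j$.

Switch the factors from $+$ to $-$ one at a time, in a fixed order. Let $\langle\cdot\rangle_j$ and $\Cov_j$ refer to the measure reached when $j$ is about to be switched, with the factor of $j$ deleted. For a 1-Lipschitz $f$, this switch changes the mean of $f(\theta_o)$ by
\[
\Cov_j\Big(f(\theta_o),\ \frac{\eta_j^-(\theta_{p(j)})}{\langle\eta_j^-\rangle_j}-\frac{\eta_j^+(\theta_{p(j)})}{\langle\eta_j^+\rangle_j}\Big).
\]
The second argument is $C\delta_j$-Lipschitz. By (F2),
\[
W_1(\nu_r^+,\nu_r^-)\le C\sum_{j\in J_t}\delta_j\Cov_j(\theta_o,\theta_{p(j)}).
\]
The variable $\delta_j$ depends only on the subtrees of the children of $j$. The covariance depends neither on these subtrees nor on $\sigma_j$. The two are therefore independent, and
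\begin{equation}\label{eq:switch}
D_r\le CD_{r-t-1}\,\E\sum_{j\in J_t}\Cov_j(\theta_o,\theta_{p(j)}).
\end{equation}

It remains to compare $\Cov_j$ with $\Cov_r^+$. The covariance in \eqref{eq:switch} equals $\frac12\E[(g(X)-g(X'))(X-X')]$. Here $X,X'$ are independent copies of $\theta_{p(j)}$, and $g$ is the conditional mean of $\theta_o$ given $\theta_{p(j)}$, which is increasing. Restoring the factor $\eta_j^+$ leaves $g$ unchanged and multiplies the law of $X$ by a density that is at least $c_0$. It therefore multiplies the covariance by at least $c_0^2$. Switching any other factor $j'$ back to $+$ changes the measure by at most $C\delta_{j'}$ in total variation. Thus
\[
\Cov_j(\theta_o,\theta_{p(j)})\le C\Cov_r^+(\theta_o,\theta_{p(j)})+C\sum_{j'\in J_t}\delta_{j'} .
\]
Substitute this into \eqref{eq:switch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BP}]
By \eqref{eq:chi}, there is a constant $r_0$ such that every $r\ge r_0$ admits some $t<r_0$ with $C_1\chi_{r,t}\le1/4$. Put $\bar D_r=\sup_{r'\ge r}D_{r'}$. Lemma~\ref{lem:contract} gives
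\[
\bar D_{r+r_0}\le\tfrac14\bar D_r+C\bar D_r^2 .
\]
Since $\Gamma_r$ decreases, $\bar D_r\le C\Gamma_r^{1/4}$. Hence there is a constant $\delta>0$ such that
\begin{equation}\label{eq:basin}
\Gamma_r\le\delta\quad\Longrightarrow\quad \bar D_{r+ar_0}+\Gamma_{r+ar_0}\le C2^{-a}\quad\text{for all integers }a\ge0 .
\end{equation}

Suppose that $\Gamma_r\le\delta$ at budget $d$. By \eqref{eq:basin}, there is $r'$, depending only on $r$ and the constants, such that $\Gamma_{r'}\le\delta/3$ at budget $d$ and the term $C/r'$ in Lemma~\ref{lem:lip} is at most $\delta/3$. Let $d\le d'\le\min\{\bar d,\,d+\delta/(3C)\}$, with $C$ from that lemma. Discarding users at random shows that $\calE_{r'}^-$ decreases in the budget. Therefore
\[
\calE^-_{r'}(\pi,d')\le\calE^-_{r'}(\pi,d)\le\calE(\pi,d)+\frac\delta3\le\calE(\pi,d')+\frac{2\delta}3\le\calE^+_{r'}(\pi,d')+\delta .
\]
So $\Gamma_{r'}\le\delta$ at budget $d'$.

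At budget $0$ we have $\Gamma_1=0$. A bounded number of these steps therefore gives one $r$ with $\Gamma_r\le\delta$ for all $\pi$ and all $d\le\bar d$. Now \eqref{eq:basin} gives the exponential bounds.

Each $\calE_r^-$ is continuous in $\pi$, because $q$ is continuous and positive. So is the uniform limit $\calE$. The remaining claims are in Lemma~\ref{lem:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The first lemma removes the constraint $\sum_i\theta_i^*=0$. The second shows that the prior can be learned from sparse data.

\begin{lemma}\label{lem:center}
Let $\pi\in\calP_b$ be supported in $[-b',b']$ with $b'<b$. Uniformly over assignment schemes, $\mathcal R_n$ is at least the Bayes risk per item for i.i.d.\ scores from $\pi$, minus $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Draw $\theta$ from $\pi^{\otimes n}$ and let $a$ be the average of its coordinates. The vector $\theta^*=\theta-a\ones$ gives the same law of rankings as $\theta$. It lies in $\Theta_b$ except with probability $O(1/n)$. We may assume $\widehat\theta\in[-b,b]^n$. When $\theta^*\in\Theta_b$, the losses per item against $\theta$ and $\theta^*$ then differ by at most $4b|a|$. Finally, $\E|a|\le b/\sqrt n$.
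\end{proof}

Let $\Phi$ be the CDF of $Z-Z'$ for independent $Z,Z'\sim\mu$. By the support condition, $\Phi'\ge c>0$ on $[-2b,2b]$.

\begin{lemma}\label{lem:ident}
The map $\pi\mapsto P_\pi$ is continuous in $\ell_1$ and injective on $\calP_b$.
\end{lemma}

\begin{proof}
Each probability is continuous in $\pi$, so Scheff\'e's lemma gives continuity in $\ell_1$.

The law $P_\pi$ determines the law of the rankings on every tree of radius two. Take a tree in which one central user ranks $k$ items, including the root, and each of these items belongs to $N$ further users whose other items appear only once. As $N\to\infty$, the fraction of those $N$ users who put item $i$ first converges to $f_\pi(\theta_i)$. Here $f_\pi(x)$ is the probability that an item with score $x$ beats $k-1$ items with scores drawn from $\pi$. It is continuous and strictly increasing on $[-b,b]$, since all shifted supports share an open interval. So $P_\pi$ determines the joint law of $f_\pi(\theta_1)$, $f_\pi(\theta_2)$ and the central user's order of items $1$ and $2$.

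Suppose $P_\pi=P_{\pi'}$. Then $T=f_{\pi'}^{-1}\circ f_\pi$ is defined $\pi$-almost everywhere, maps $\pi$ to $\pi'$, and satisfies $\Phi(x-y)=\Phi(T(x)-T(y))$ for $\pi^{\otimes2}$-almost all $(x,y)$. Hence $T$ is a translation. Both priors have mean zero, so $\pi=\pi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The maximum exists by compactness and Theorem~\ref{thm:BP}. Scale a maximizing prior by a factor $\lambda<1$, apply Lemma~\ref{lem:center} and Theorem~\ref{thm:BP}, and let $\lambda\to1$. This gives $\liminf\mathcal R_n\ge R(k,d)$.

For the upper bound, take any sequence of vectors $\theta^*\in\Theta_b$. Pass to a subsequence along which their empirical distributions converge to some $\pi\in\calP_b$. Given the shape of the neighborhood of a uniform item, its items form a uniform sample without replacement from $[n]$. So the neighborhoods of two uniform items, with their scores and rankings, converge in law to two independent ranking trees with prior $\pi$.

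By Chebyshev's inequality and Scheff\'e's lemma, $\|\widehat P-P_\pi\|_1\to0$ in probability. Lemma~\ref{lem:ident} and compactness give $\widehat\pi\to\pi$ in probability. On each finite tree, the posterior mean is bounded and continuous in the prior. The risk per item of $\widehat\theta^{(r)}$ therefore converges to $\calE_r^-(\pi,d)\le R(k,d)+Ce^{-cr}$. The sequence was arbitrary, which proves the second claim. Letting $r\to\infty$ proves the first.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}: lower bound}

From now on constants depend only on $\mu$ and $b$. Unless stated otherwise, $\mu$ has edge exponent $\alpha$. Put $s=k^{-2/(2+\alpha)}$, so that $s^{2-\alpha}=k^{-\gamma}$.

In this subsection $\pi$ has a fixed smooth symmetric density, positive exactly on $(-b/2,b/2)$, with finite Fisher information $I(\pi)$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

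\begin{lemma}\label{lem:info}
Let a user rank item $0$ and fewer than $k$ other items, all with i.i.d.\ scores from $\pi$. Then the ranking $\sigma$ satisfies $\E[(\partial_{\theta_0}\log q(\sigma\mid\theta))^2]\le Cs^{\alpha-2}$.
\end{lemma}

\begin{proof}
When $Z_0$ is near an edge, we offset a shift of $\theta_0$ by moving the nearby utilities along with $U_0$. This does not change the ranking.

\emph{The vector field.} Put $L=ks\ge1$, $\Delta_i=\Delta(Z_i)$ and $\psi_i=\psi(Z_i)$. For fixed $\theta$, define the following locally Lipschitz functions of the utilities:
\[
H_i=\max\Big\{\Delta_i,\frac{|U_i-U_0|}L\Big\},\qquad
\tau=\min\Big\{s,\min_{i\ne0}H_i\Big\},\qquad
v_i=\phi\Big(\frac{\Delta_0}\tau\Big)\phi\Big(\frac{U_i-U_0}{L\tau}\Big).
\]
Let $w_i=v_i-\ind{i=0}$. Then $v_i=v_{i'}$ whenever $U_i=U_{i'}$, and $w_i\neq0$ implies $\Delta_i\ge\tau/2$.

Write $\PP_0,\E_0$ for conditioning on $(\theta_0,Z_0)$. For $i\neq0$, we have $\PP_0[|U_i-U_0|\le Ly\mid Z_i]\le CLy$, because $\pi$ has a bounded density. Since $kL=s^{-1-\alpha}$, condition \eqref{eq:edge} gives
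\begin{equation}\label{eq:tau}
\PP_0[\tau\le y]\le\sum_{i\ne0}\PP_0[H_i\le y]\le C(y/s)^{1+\alpha},\qquad 0<y<s .
\end{equation}
Define $Y=\sum_i(\psi_iw_i+\partial w_i/\partial U_i)$. We show that $\E Y^2\le Cs^{\alpha-2}$ and that $\partial_{\theta_0}\log q=\E[Y\mid\sigma,\theta]$. The lemma then follows from Jensen's inequality.

\emph{The second moment.} Let $y=s2^{-h}$ with $h\ge0$ an integer, and let $A_y=\{y/2<\tau\le y\}$. For $i\ne0$ and $\rho\in[y/2,y]$, put
\[
\xi_i(\rho)=\frac1{\mu(Z_i)}\frac{\partial}{\partial U_i}\Big[\mu(Z_i)\Big(1-\phi\Big(\frac{2\Delta_i}y\Big)\Big)\phi\Big(\frac{U_i-U_0}{L\rho}\Big)\Big],
\qquad \Xi=\sup_\rho\Big|\sum_{i\ne0}\xi_i(\rho)\Big| .
\]
On $A_y$, every $i\ne0$ with $|U_i-U_0|<L\tau$ has $\Delta_i>y/2$, so the middle factor in the bracket equals $1$. Almost everywhere, $\nabla\tau$ has at most two nonzero entries, each of size at most $1$. Hence on $A_y$,
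\begin{equation}\label{eq:Y}
|Y|\le|\psi_0|\ind{\Delta_0>y/4}+\ind{\Delta_0\le y}\,(C/y+\Xi).
\end{equation}

Under $\PP_0$ the functions $\xi_i$ are independent. Both $\xi_i(\rho)$ and $\xi_i'(\rho)$ have mean zero, since the bracket is Lipschitz and compactly supported in $U_i$. Also $|\xi_i|+y|\xi_i'|\le B_i$, where
\[
B_i=C\,\ind{|U_i-U_0|\le Ly}\Big(|\psi_i|\ind{\Delta_i>y/4}+\frac{\ind{\Delta_i\le y}}y+\frac1{Ly}\Big).
\]
By \eqref{eq:edge},
\[
\sum_{i\ne0}\E_0B_i^2\le C\Big(kLy^{\alpha-1}+\frac k{Ly}\Big)\le\frac C{y^2},\qquad
\sum_{i\ne0}\E_0\big[B_i^2\ind{H_i\le y}\big]\le\frac{C(y/s)^{1+\alpha}}{y^2}.
\]
The inequality $\sup f^2\le2f(y)^2+y\int_{y/2}^yf'^2$ now gives $\E_0\Xi^2\le C/y^2$. The same holds for the supremum $\Xi_{-i}$ with the term $i$ omitted.

For $y<s$, the event $A_y$ implies $H_i\le y$ for some $i$. Moreover $\Xi\le\Xi_{-i}+B_i$, and $\Xi_{-i}$ is independent of $H_i$ under $\PP_0$. Summing over $i$ and using \eqref{eq:tau}, we get
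\[
\E_0[\Xi^2\,\mathbb I_{A_y}]\le C(y/s)^{1+\alpha}y^{-2}.
\]
This also holds for $y=s$. By \eqref{eq:Y} and \eqref{eq:edge},
\[
\E[Y^2\,\mathbb I_{A_y}]\le C(y/s)^{1+\alpha}y^{\alpha-2}=Cs^{\alpha-2}2^{-h(2\alpha-1)}.
\]
Summing over $h$ gives $\E Y^2\le Cs^{\alpha-2}$.

\emph{The score identity.} Let $f=\prod_i\mu(Z_i)$ and $\zeta=\prod_i(1-\phi(\Delta_i/\delta))\phi(\delta Z_i)$, both regarded as functions of $U-\theta$. The product $\zeta f$ is Lipschitz with compact support. Let $\mathcal C$ be the cone of utility vectors that produce a given ranking. The field $v$ is tangent to the walls of $\mathcal C$, so $\int_{\mathcal C}\operatorname{div}(\zeta fv)=0$. Therefore
\[
\partial_{\theta_0}\int_{\mathcal C}\zeta f=\int_{\mathcal C}\operatorname{div}(\zeta fw)=\E\big[\ind{U\in\mathcal C}(\zeta Y+w\cdot\nabla\zeta)\ \big|\ \theta\big].
\]
As $\delta\to0$, the integral $\int_{\mathcal C}\zeta f$ converges uniformly to $q$. By \eqref{eq:tau},
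\[
\E|w\cdot\nabla\zeta|\le Ck\big(\delta+\delta^{-1}\PP[\tau\le2\delta]\big)\to0 .
\]
Hence $\partial_{\theta_0}q=\E[\ind{U\in\mathcal C}Y\mid\theta]$ for almost every $\theta$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound]
By Lemma~\ref{lem:center}, it suffices to bound the Bayes risk for each fixed assignment. At least half of the items have $d_i\le2d$. Fix one of them and reveal all other scores. The Fisher information for $\theta_i$ is then a sum over its users. The van Trees inequality \cite{GL} bounds the Bayes risk below by the reciprocal of $I(\pi)$ plus the average Fisher information. With Lemma~\ref{lem:info}, it gives
\[
\E(\widehat\theta_i-\theta_i)^2\ge\frac1{I(\pi)+Cds^{\alpha-2}}\ge\frac{c}{dk^\gamma}.
\]
For regular noise, each user contributes at most $I(\mu)$, and the bound is $c/d$, as in \cite{HOX}.

For the other term, reveal the utilities. Write $\sqrt\mu=\phi(\Delta/t)\sqrt\mu+(1-\phi(\Delta/t))\sqrt\mu$. By \eqref{eq:edge}, the first part has squared $L^2$ norm at most $Ct^\alpha$, and the derivative of the second has squared norm at most $Ct^{\alpha-2}$. So the squared Hellinger distance between $\mu$ and its shift by $t$ is at most $Ct^\alpha$.

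For $t=cd^{-1/\alpha}$, the laws of the utilities of item $i$ under the scores $x$ and $x+t$ are therefore within $1/2$ in total variation. The risks at these two scores sum to at least $ct^2$. Integrating over $|x|\le b/8$ gives a Bayes risk of at least $cd^{-2/\alpha}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}: upper bound}

Fix any prior $\pi$ and put $\varepsilon^2=\calE_r^-(\pi,d)$. We bound $\calE_{r+1}^-$ in terms of $\varepsilon$.

Consider one child user of the root, and call its other $k-1$ items \emph{competitors}. Competitor $i$ comes with the observed mean $\bar\theta_i$ and variance $V_i$ of $\nu^-_{r,i}$. The triples $(\theta_i,\bar\theta_i,V_i)$ are i.i.d., and independent of $\theta_o$ and of this user's noise. They satisfy
\[
\E[(\theta_i-\bar\theta_i)^2\mid\bar\theta_i,V_i]=V_i,\qquad \E V_i=\varepsilon^2 .
\]

A \emph{probe} is an event $\{U_o<X\}$ that can be decided from the user's ranking, the pairs $(\bar\theta_i,V_i)$ and independent coins, where $X\in[-\infty,\infty]$ depends only on the competitors and the coins. Its probability given $\theta_o=y$ is $p(y)=\E F(X-y)$.

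\begin{lemma}\label{lem:probe}
There are constants $c,C$ and $z_1\le\frac12$ with the following property. For $0<z\le8b+1$, call $x\in[-b,b]$ \emph{$z$-resolved} if some probe satisfies
\[
p(y)\le Cz^\alpha\quad\text{and}\quad-p'(y)\ge cz^{\alpha-1}\qquad\text{for a.e. }y\in[x-z,x+z]\cap[-b,b].
\]
If $z\ge z_1$, every $x$ is $z$-resolved. In general, all $x$ outside a set of $\pi$-measure at most $C(\varepsilon/z)^2+C(s/z)^{1+\alpha/2}$ are $z$-resolved.
\end{lemma}

\begin{proof}
For $z\ge z_1$, take $X=U_1$ and use $\Phi'\ge c$. For $z\le s$ the measure bound is trivial. So assume $s<z<z_1$, which forces $k\ge3$. The small constant $z_1$ is chosen last.

Choose $z_0>0$ such that $\mu(u)\asymp u^{\alpha-1}$ on $(0,2b+z_0]$. For $u\le b+z_0$, the utility of a competitor has density comparable to the increasing function
\[
G(u)=\int_{y<u}(u-y)^{\alpha-1}\pi(dy).
\]

\emph{Good points.} Let $\pi'$ be the law of $\theta_1$ restricted to the event $\{V_1\le z^2,\ |\theta_1-\bar\theta_1|\le z\}$. Then $\pi'\le\pi$, and the missing mass is at most $2\varepsilon^2/z^2$. Call $x$ \emph{good} if there is $\ell\ge0$ with
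\begin{equation}\label{eq:good}
\pi'([x-\ell,x])\ge\frac1{kz^\alpha},\qquad \ell\le\frac{kz^2G(x+z)}{2-\alpha}.
\end{equation}

Put $\beta=(s/z)^{1+\alpha/2}=1/(kz^{1+\alpha/2})$ and $\kappa=kz^2\beta=z^{1-\alpha/2}$. Let $a_0$ be a $\beta$-quantile of $\pi$, and let $a_h=a_0+(h\kappa)^{1/(2-\alpha)}$. At most $C/\kappa$ of the intervals $[a_h,a_{h+1})$ meet $[-b,b]$. For $x\in[a_h,a_{h+1})$, concavity of $u^{2-\alpha}$ gives
\[
(2-\alpha)(x-a_h)\le\kappa(x-a_0)^{\alpha-1}\le kz^2G(x+z).
\]
Thus $x$ is good unless $\pi'([a_h,x])<1/(kz^\alpha)$. In each interval, such points have $\pi'$-measure at most $1/(kz^\alpha)$. The points that are not good therefore have $\pi$-measure at most
\[
\beta+\frac{2\varepsilon^2}{z^2}+\frac C{\kappa kz^\alpha}\le C\beta+\frac{2\varepsilon^2}{z^2}.
\]
It remains to show that a good point $x$ is $z$-resolved. By \eqref{eq:good}, for every $g\ge kG(x+z)$,
\begin{equation}\label{eq:g}
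gz\ge1,\qquad g(\ell+z)\le C(gz)^2 .
\end{equation}

\emph{The probe.} Take two disjoint groups of $\lfloor(k-1)/2\rfloor$ competitors. Let $N(u)$ count the utilities in the first group that are at most $u$, and put $\Lambda(u)=\E N(u)$. Then $\Lambda'\asymp kG$ on $(-\infty,b+z_0]$.

In the second group, keep the competitors with $V_i\le z^2$ and $\bar\theta_i\in[x-\ell-z,x+z]$. Thin them with independent coins so that each competitor is kept with probability exactly $c_1/(kz^\alpha)$, for a small constant $c_1$. This is possible by \eqref{eq:good}. Call the survivors \emph{markers}.

Put $y_1=x+Az$ for a large constant $A$, and use the event
\begin{equation}\label{eq:probe}
N(U_o)-N(U_i)\le\Lambda(y_1)-\Lambda(\bar\theta_i)\quad\text{for every marker }i .
\end{equation}
The left side can be read from the ranking. Since $N$ is increasing and right-continuous, the event has the form $\{U_o<X\}$.

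\emph{Lower bound on $X$.} Put $y_0=x+2z$ and $g_0=kG(y_0)$. We have $F(u)\le Cu^\alpha$ for $u\ge0$, and $\alpha<2$. So a marker has $U_i<\bar\theta_i$ with conditional probability at most $CV_i^{\alpha/2}\le Cz^\alpha$. For small $c_1$, all markers satisfy $U_i\ge\bar\theta_i$ with probability at least $7/8$.

By \eqref{eq:g}, the expected number of first-group utilities in $[x-\ell-z,y_0]$ is at most $C(g_0z)^2$. An empirical CDF based on $h$ samples has expected uniform error $O(h^{-1/2})$. Conditioning on the number of utilities in this interval therefore gives
\[
\E\sup_{x-\ell-z\le u\le y_0}\big|N(y_0)-N(u)-\Lambda(y_0)+\Lambda(u)\big|\le Cg_0z .
\]
On the other hand, $\Lambda(y_1)-\Lambda(y_0)\ge c(A-2)g_0z$. For large $A$, the supremum is at most $\Lambda(y_1)-\Lambda(y_0)$ with probability at least $7/8$. When both events occur, $U_o=y_0$ satisfies \eqref{eq:probe}. Hence
\begin{equation}\label{eq:Xlow}
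\PP[X>x+2z]\ge3/4 .
\end{equation}

\emph{Upper tail of $X$.} Let $4\le\lambda\le c/z$. A marker has $U_i\le\bar\theta_i+\lambda z$ with conditional probability at least $\frac34F((\lambda-2)z)\ge c(\lambda z)^\alpha$. So such a marker exists except with probability $e^{-c\lambda}$. Condition on the second group and fix one such marker.

Put $g_1=kG(y_1)$ and $u=y_1+B\lambda z$ for a large constant $B$. We take $z_1$ and the constant in $\lambda\le c/z$ small enough that $u\le b+z_0$. If $X>u$, then
\begin{equation}\label{eq:count}
N(u)-N(\bar\theta_i+\lambda z)\le\Lambda(y_1)-\Lambda(\bar\theta_i).
\end{equation}
Since $G$ is increasing and $\bar\theta_i\le y_1$,
\[
\Lambda(\bar\theta_i+\lambda z)-\Lambda(\bar\theta_i)\le\frac CB\big(\Lambda(u)-\Lambda(y_1)\big)\le\frac12\big(\Lambda(u)-\Lambda(y_1)\big).
\]
The left side of \eqref{eq:count} is therefore a binomial variable whose mean exceeds the right side by some $D\ge c\lambda g_1z$. By \eqref{eq:g}, the right side is at most $C(g_1z)^2$, and $g_1z\ge1$. Chernoff's bound shows that \eqref{eq:count} has probability at most
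\[
\exp\Big(-\frac{D^2}{2D+C(g_1z)^2}\Big)\le e^{-c\lambda}.
\]
After changing constants,
\begin{equation}\label{eq:Xup}
\PP[X>x+\lambda z]\le Ce^{-c\lambda},\qquad 0\le\lambda\le c/z .
\end{equation}

Let $|y-x|\le z$. By \eqref{eq:Xup}, $p(y)\le\E F(X-x+z)\le Cz^\alpha+Ce^{-c/z}\le Cz^\alpha$. By \eqref{eq:Xlow} and \eqref{eq:Xup}, we have $z\le X-y\le Cz$ with probability at least $1/2$. Hence $-p'(y)=\E\mu(X-y)\ge cz^{\alpha-1}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\theta,\theta'$ be conditionally independent draws from $\nu_{r+1}^-$. Each has the same joint law with the data as $\theta_o$, and
\[
\calE_{r+1}^-=\E\big[(\theta'-\theta)^2\ind{\theta<\theta'}\big].
\]
Let $t$ and $z$ range over integer powers of two. Partition the line into intervals of length $t$. If $2t\le\theta'-\theta<4t$, then $t\le b$, and $\theta\in I$, $\theta'\in I'$, where $I'$ is the second, third or fourth interval after $I$.

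Suppose that $z\ge8t$ and some point of $I\cup I'$ is $z$-resolved. Given $\theta_o=y$, the number of child users for which its probe occurs is Poisson with mean $dp(y)$. For $y\in(I\cup I')\cap[-b,b]$ these means are at most $Cdz^\alpha$, and those for $I$ exceed those for $I'$ by at least $cdtz^{\alpha-1}$. A threshold test between $I$ and $I'$ thus has both error probabilities at most $\exp(-cdt^2z^{\alpha-2})$.

If $\theta\in I$ and $\theta'\in I'$, the test is wrong for one of them. Let $z(x,t)$ be the least $z\ge8t$ for which $x$ is $z$-resolved. Using the best available test, we obtain
\[
\PP[\theta\in I,\ \theta'\in I']\le\int_{I\cup I'}\exp\big(-cdt^2z(x,t)^{\alpha-2}\big)\,\pi(dx).
\]
Each interval occurs in at most six pairs. If $z(x,t)=z>8t$, then $x$ is not $(z/2)$-resolved. Summing over pairs and scales, Lemma~\ref{lem:probe} gives
\begin{align*}
\calE_{r+1}^-&\le C\sum_tt^2e^{-cdt^\alpha}+C\sum_z\min\Big\{1,\Big(\frac\varepsilon z\Big)^2+\Big(\frac sz\Big)^{1+\alpha/2}\Big\}\sum_tt^2e^{-cdt^2z^{\alpha-2}}\\
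&\le Cd^{-2/\alpha}+\frac Cd\big(\varepsilon^{2-\alpha}+s^{2-\alpha}\big).
\end{align*}
Here the inner sum is at most $Cz^{2-\alpha}/d$, and we used $0<2-\alpha<1+\alpha/2<2$.

Let $r\to\infty$, so that both $\varepsilon^2$ and $\calE_{r+1}^-$ tend to $\calE=\calE(\pi,d)$. Young's inequality gives $C\calE^{1-\alpha/2}/d\le\calE/2+C'd^{-2/\alpha}$. Therefore $\calE\le C(d^{-2/\alpha}+d^{-1}k^{-\gamma})$ for every prior, and Theorem~\ref{thm:minimax} gives the bound on $R(k,d)$.

For regular noise, use only the probe $X=U_1$. The tests then have errors at most $e^{-cdt^2}$, and the same summation gives $\calE\le C/d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:IB}}

Disjoint pairs involve different noise variables, so their outcomes are independent pairwise Thurstone comparisons. Each user who ranks an item gives it exactly one partner. The resulting assignment is invariant under relabeling of the items, and the neighborhoods of two uniform items converge to independent ranking trees with $k=2$ and budget $d$.

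The Bayes risk is thus at least $\calE_r^+-o(1)$ for every $r$, and the proof of Theorem~\ref{thm:minimax} applies with $k=2$. For $d\ge1$ the ratios follow from Theorem~\ref{thm:rate}. For regular noise and $d<1$, use $R(2,d)\le b^2$ and $R(k,d)\ge R(k,1)\ge c$. \qed

\end{document}
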